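# Replicating an Unscented Kalman Filter: Sharp Thresholds and the Best Matrix Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** In counter-adversarial systems, a defender runs an inverse filter to learn what an attacker's tracker believes about it. The inverse unscented Kalman filter (I-UKF) cannot observe the attacker's covariance matrix, so it computes a replica, whose error the existing analyses neglect. We ask when this replica converges. Suppose that the dynamics are a contraction with Lipschitz constant $L$ and that the state is observed in isotropic noise. With exact Gaussian integrals, every $L<1$ gives convergence, uniformly in the noise level. With sigma points, the answer depends on the matrix square root. For the UKF with the symmetric root, the exact threshold for $L$ is $1$ in dimension one, $\sqrt{(\sqrt5-1)/2}$ in dimension two, and $1/\sqrt2$ in all higher dimensions. For the customary Cholesky root, it is zero from dimension two onward. From dimension three onward, no continuous square root improves on $1/\sqrt2$, for any finite symmetric integration rule with positive weights. The same constant limits all inverse filters. Below it, at low signal-to-noise ratio, a defender who intercepts the measurements recovers the attacker's estimate exponentially fast. Above it, in dimension at least four, the attacker's covariance can be chaotic, and even the optimal Bayesian defender has a positive error floor.

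## I. Introduction

Radars, navigation units and other autonomous sensors act on the output of a stochastic filter. A target that wants to anticipate such a sensor needs to know that output. This is the subject of *inverse filtering* [1], where the sensor is called the attacker and the target is called the defender. For an attacker who uses the unscented Kalman filter (UKF) [2], Singh, Mishra and Chattopadhyay introduced the inverse UKF (I-UKF) [3].

A UKF carries a covariance matrix along with its estimate. This matrix depends on earlier estimates, and the defender never sees it. The I-UKF therefore runs its own copy of the attacker's covariance recursion, which we call the *replica*. The stability analysis in [3] sets aside the difference between the replica and the original.

Does that difference vanish? We consider conditions that favor the defender: the dynamics are a strict contraction, the model is known, and the attacker's estimates are supplied exactly. The answer turns out to depend on the matrix square root that places the sigma points, a choice usually treated as a detail of implementation.

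### A. Prior Art

The replica also appears in the inverse cubature and quadrature filters [4]. The recent account [5] observes that its error is bounded, but boundedness does not imply convergence. Stability theorems for forward sigma-point filters [6], [7] likewise bound the estimation error and do not compare two runs of the filter. Del Moral, Kurtzmann and Tugaut [8] prove that the extended Kalman–Bucy filter forgets its initial condition for sufficiently stable, fully observed signals. That filter involves no square root. We know of no corresponding forgetting theorem, or sharp threshold, for nonlinear sigma-point filters.

Square roots for the UKF have been compared for accuracy and cost [9], [10], and the experiments in [9] favor the Cholesky factor. Claim 1 of [3] bounds the derivative of this factor by a constant that depends on the conditioning of the covariance. That dependence is our starting point.

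The constant $\sqrt2$ is known in matrix geometry. The Araki–Yamagami inequality [11] makes the symmetric root $\sqrt2$-Lipschitz from the Bures distance [12] to the Frobenius norm, and no Euclidean embedding of that distance has smaller distortion [13], [14]. We claim neither fact. They do not determine a threshold for a filter, because a perturbation that is amplified once must also be regenerated by the dynamics at every later step. Indeed, the geometric constant is already $\sqrt2$ in dimension two, where the UKF's threshold is not $1/\sqrt2$.

### B. Our contributions

**1) Convergence of the replica.** For the symmetric root, we prove a pathwise bound on the replica's error. It requires only Lipschitz model functions and involves no condition number. We also prove that the complete filter forgets its initial condition.

**2) Sharp thresholds.** Matching constructions determine the exact threshold of the UKF in every dimension, for the symmetric, Cholesky and eigenvector roots. In dimension at least three, the symmetric root is optimal among all continuous roots, and adding sigma points does not help.

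**3) A limit on all inverse filters.** Above the threshold, in dimension at least four, we construct a stable forward filter that no defender can track with vanishing error. This holds even if the defender sees every measurement and knows the initial covariance to any prescribed finite precision.

Section II gives the model and Section III defines the replica. Section IV states the results, Section V works out two examples in closed form, and Section VI concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The standard basis vectors are $e_1,e_2,\dots$, and $\Sigma^{1/2}$ is the positive definite root of $\Sigma$. A dot denotes differentiation in a scalar parameter. Symbols introduced inside a proof are local to it.

## II. System Model

Following [3], the defender's state $x_k\in\mathbb R^n$, the attacker's measurement $y_k\in\mathbb R^{n_y}$ and the defender's observation $a_k$ satisfy
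$$
x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k,\qquad a_k=g(\hat x_k)+\epsilon_k. \tag{1}
$$
Here $\hat x_k$ is the attacker's estimate and $x_0$ is fixed. The noises are independent, white, centered and Gaussian, with positive definite covariances $Q$, $R$ and $\Sigma_\epsilon$.

We assume that $f$ is $L$-Lipschitz with $L<1$, that $R^{-1/2}h$ is $\ell$-Lipschitz, and that $g$ is Lipschitz. The sensor is called *isotropic* if $h(x)=x$ and $R=rI$.

## III. Covariance Replica

### A. Forward sigma-point filter

An *integration rule* consists of distinct nodes $\xi_1,\dots,\xi_N\in\mathbb R^n$ and positive weights $\omega_j$ that sum to one. We require invariance under $\xi\mapsto-\xi$ and $\sum_j\omega_j\xi_j\xi_j^T=I$. The matrix $\Xi$ with columns $\sqrt{\omega_j}\,\xi_j$ then satisfies $\Xi\Xi^T=I$.

The UKF with parameter $\kappa\ge0$ gives weight $1/(2(n+\kappa))$ to each node $\pm\sqrt{n+\kappa}\,e_i$, and any remaining weight to the origin. The cubature and Gauss–Hermite rules are also covered.

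A *square root* is a map $S$ from positive definite matrices to $\mathbb R^{n\times n}$ with $S(\Sigma)S(\Sigma)^T=\Sigma$. The standard choices are:

- the *Cholesky root*, which is lower triangular with positive diagonal and is used in [3];
- the *symmetric root* $\Sigma^{1/2}$;
- the *eigenvector root* $V\Lambda^{1/2}$, where $\Sigma=V\Lambda V^T$ is a spectral decomposition.

For a function $\varphi$, put $\bar\varphi(m,\Sigma)=\sum_j\omega_j\varphi(m+S(\Sigma)\xi_j)$. Let $D_\varphi(m,\Sigma)$ be the matrix with columns $\sqrt{\omega_j}\,\big(\varphi(m+S(\Sigma)\xi_j)-\bar\varphi(m,\Sigma)\big)$. One step of the filter from $(m,\Sigma)$, with measurement $y$, is as follows.

*Time update:*
$$
m^-=\bar f(m,\Sigma),\qquad A=D_f(m,\Sigma),\qquad P=AA^T+Q. \tag{2}
$$
*Measurement update:*
$$
\begin{gathered}
H=D_h(m^-,P),\qquad \Sigma^y=HH^T+R,\qquad K=S(P)\,\Xi H^T(\Sigma^y)^{-1},\\
m^+=m^-+K\big(y-\bar h(m^-,P)\big),\qquad \Sigma^+=P-K\Sigma^yK^T.
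\end{gathered} \tag{3}
$$
For linear $h$, (3) is the Kalman update, whatever the root.

The new covariance does not depend on $y$, and we write it as $\Sigma^+=\mathcal C(m,\Sigma)$. Since $\|A\|_F^2\le L^2\operatorname{Tr}\Sigma$,
$$
\operatorname{Tr}\Sigma^+\le\operatorname{Tr}P\le L^2\operatorname{Tr}\Sigma+\operatorname{Tr}Q. \tag{4}
$$
Set $b_0=\operatorname{Tr}Q/(1-L^2)$. The bound $\operatorname{Tr}\Sigma\le b$ is preserved if $b\ge b_0$, and is reached in finitely many steps if $b>b_0$.

### B. Defender's replica

The attacker's covariance and the replica evolve as
$$
\Sigma_{k+1}=\mathcal C(\hat x_k,\Sigma_k),\qquad
\Sigma^*_{k+1}=\frac1J\sum_{i=1}^J\mathcal C(m_{i,k},\Sigma^*_k). \tag{5}
$$
In the I-UKF, the points $m_{i,k}$ are the state components of the inverse filter's own sigma points. We call the replica *ideal* if $J=1$ and $m_{1,k}=\hat x_k$. Its only source of error is then $\Sigma_0^*\ne\Sigma_0$.

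## IV. Performance Analyses

We compare filters by the amount of contraction that they need.

**Definition 1** (Replication threshold). Fix the dimension, the rule and the root. The threshold $L_\star$ is the supremum of all $L\in[0,1)$ with the following property. For every $L$-Lipschitz $f$, every $Q\succ0$ and all initial values, the ideal replica with an isotropic sensor satisfies
$$
\lim_{k\to\infty}\ \sup_{r>0}\ \mathbb E\|\Sigma_k-\Sigma_k^*\|_F=0 .
$$

### A. Symmetric square root

For $b\ge b_0$, define the signal-to-noise ratio $s=\ell^2b$ and the constants
$$
c_1=1,\qquad c_2=\sqrt{2-\operatorname{Tr}Q/b},\qquad c_n=\sqrt2\quad(n\ge3).
$$
At $b=b_0$, we have $c_2=\sqrt{1+L^2}$.

**Theorem 1** (Error of the replica). *Consider any rule with the symmetric root, and let $\operatorname{Tr}\Sigma_0,\operatorname{Tr}\Sigma_0^*\le b$. Put $\lambda=c_nL(1+s)^4$ and $\delta_k=\|\Sigma_k^{1/2}-(\Sigma_k^*)^{1/2}\|_F$. Then, on every sample path,*
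$$
\delta_{k+1}^2\le\lambda^2\Big(\delta_k^2+\frac1J\sum_{i=1}^J\|m_{i,k}-\hat x_k\|^2\Big). \tag{6}
$$
*For an isotropic sensor, (6) holds with $\lambda=c_nL$ at every noise level.*

*Proof:* See Appendix A.

When $\lambda<1$, the ideal replica converges geometrically. The error of the actual replica is then controlled by the distance from the I-UKF's sigma points to $\hat x_k$. The next result treats the estimate as well.

**Theorem 2** (Forgetting of the initial condition). *In the setting of Theorem 1, suppose that $c_nL<1$. There is an $s_0>0$, depending only on $c_nL$ and $n_y$, such that the following holds for $s\le s_0$. If a second copy $\hat x_k'$ of the filter starts from $(\hat x_0',\Sigma_0^*)$ and receives the same measurements, then*
$$
\mathbb E\|\hat x_k-\hat x_k'\|^2\le C\varrho^k .
$$
*The constants $C<\infty$ and $\varrho<1$ are uniform over initial covariances of trace at most $b$.*

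*Proof:* See Appendix A.

### B. Sharp thresholds

**Theorem 3** (Two covariance regimes). *Let $0<L<1$, and assume one of the following conditions.*

**C1.** *$n\ge3$, the root is continuous, and $L>1/\sqrt2$.*

**C2.** *$n=2$, the filter is a UKF with the symmetric root, and $L^2(1+L^2)>1$.*

**C3.** *$n\ge2$ and the root is the Cholesky root.*

**C4.** *$n\ge2$, the root is the eigenvector root, and the rule is invariant under signed permutations of the coordinates.*

*Then there exist a bounded, smooth, $L$-Lipschitz $f$, positive definite matrices $Q$ and $P_0\ne P_1$, and constants $c,\ell_0>0$ with the following property. Start the attacker at $(0,P_0)$ and the ideal replica at $P_1$. For every sensor with $0<\ell\le\ell_0$ and every $k$,*
$$
\mathbb P\Big(\|\Sigma_i-\Sigma_i^*\|_F\ge\tfrac12\|P_0-P_1\|_F\ \text{ for all } i\le k\Big)\ge1-k\exp(-c/\ell^2). \tag{7}
$$

*Proof:* See Appendix B.

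**Corollary 1** (Replication thresholds). *For the UKF with any $\kappa\ge0$, the first three rows of the table give $L_\star$. The last row gives $L_\star$ when the weighted sums are replaced by exact Gaussian integrals.*

| Filter | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| Cholesky root | $1$ | $0$ | $0$ |
| Eigenvector root | $1$ | $0$ | $0$ |
| Symmetric root | $1$ | $\sqrt{(\sqrt5-1)/2}\approx0.786$ | $1/\sqrt2\approx0.707$ |
| Exact integration | $1$ | $1$ | $1$ |

*Moreover, for $n\ge3$, every integration rule with every continuous root has $L_\star\le1/\sqrt2$. The symmetric root attains this value for every rule.*

*Proof:* See Appendix C.

**Remark 1** (Origin of the constant). The following picture guides the proof of Theorem 3. An elongated covariance ellipse returns to itself after half a turn, but sigma points that turn with it arrive at their opposites. A continuous root must bring each point back to its start, so the points must also slide along the ellipse. Turning and sliding together give a speed of $\sqrt2$. A third direction of large variance lets $f$ tell the points apart and convert all of this motion into further turning.

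**Remark 2** (More sigma points). In dimension $n\ge3$, Gauss–Hermite rules of every order have threshold $1/\sqrt2$ with the symmetric root, although their limit has threshold $1$. This is possible because the system in Theorem 3 depends on the rule.

### C. Arbitrary inverse filters

A defender could use the observations $a_k$ to decide between two covariance regimes. The next theorem shows that better inference cannot remove the difficulty in general.

**Theorem 4** (Error floor). *Let $0<L<1$, and assume one of the following conditions.*

**C5.** *$n\ge4$, the root is continuously differentiable, and $L>1/\sqrt2$.*

**C6.** *$n\ge3$ and the root is the Cholesky root.*

*Then there exist a bounded $L$-Lipschitz $f$, a matrix $Q\succ0$, a scalar sensor $h(x)=e^Tx$ with $\|e\|=1$, and a distribution for $\Sigma_0$ supported in $\{\operatorname{Tr}\Sigma\le b_0\}$, such that the following hold. Here $\hat x_0=0$ and $\Sigma_0$ is independent of the noises.*

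*(a) The forward filter is stable: $\sup_k\mathbb E\|x_k-\hat x_k\|^2<\infty$.*

*(b) For some $\Sigma_0,\Sigma_0^*$ in the support, the ideal replica satisfies $\inf_k\|\Sigma_k-\Sigma_k^*\|_F>0$ on every sample path.*

*(c) For every Lipschitz $g$ and every $\Sigma_\epsilon\succ0$,*
$$
\liminf_{k\to\infty}\ \mathbb E\big\|\hat x_k-\mathbb E[\hat x_k\mid x_{0:k},y_{1:k},a_{1:k}]\big\|^2>0. \tag{8}
$$
*The ratio $\operatorname{Tr}Q/R$ can be given any positive value. With the system fixed, (a) and (c) also hold for distributions of $\Sigma_0$ whose supports have arbitrarily small diameter.*

*Proof:* See Appendix D.

For the symmetric root, $n\ge4$ and low signal-to-noise ratio, Theorems 2 and 4 match. If $L<1/\sqrt2$, the error in (8) decays exponentially for every system. If $L>1/\sqrt2$, it stays positive for some system.

## V. Closed-Form Examples

Both examples use the UKF with the Cholesky root in dimension two. The parameter $\varepsilon>0$ rescales the first coordinate, and the Lipschitz constant of $f$ is proportional to it. In both, $x_{k+2}$ is independent of $x_k$, so all long-term memory is created by the filter.

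### A. Sinusoidal system with I-UKF

Take $\kappa=1/2$, so that all five weights equal $1/5$. Let $\alpha=\sqrt{8800}\,\varepsilon$, $\nu=2\sqrt{10}\,\pi$, and
$$
f(x)=\begin{bmatrix}\alpha\sin(\nu [x]_2)\\0\end{bmatrix},\qquad
Q=\begin{bmatrix}1666\varepsilon^2&42\varepsilon\\42\varepsilon&2\end{bmatrix},\qquad h(x)=[x]_2,\qquad R=2.
$$
The gain is always $K=(21\varepsilon/2,\,1/2)^T$. If $V$ is the variance of the five propagated first coordinates, then
$$
\Sigma^+=\begin{bmatrix}1225\varepsilon^2+V&21\varepsilon\\21\varepsilon&1\end{bmatrix}.
$$
Call this matrix $\Sigma_A$ when $V=0$, and $\Sigma_B$ when $V=4400\varepsilon^2$. Their Cholesky roots are
$$
S(\Sigma_A)=\begin{bmatrix}35\varepsilon&0\\3/5&4/5\end{bmatrix},\qquad
S(\Sigma_B)=\begin{bmatrix}75\varepsilon&0\\7/25&24/25\end{bmatrix}.
$$
Since $\nu\sqrt{5/2}=10\pi$, the sigma points of $\Sigma_A$ shift the phase of the sine by $0,\pm6\pi,\pm8\pi$. This gives $V=0$. Those of $\Sigma_B$ shift it by $0,\pm2\pi/5,\pm4\pi/5$ modulo $2\pi$. This gives mean zero and $V=\alpha^2/2=4400\varepsilon^2$. Hence both matrices are fixed points of $\mathcal C(m,\cdot)$ for *every* $m$. For $k\ge1$, the estimates in the two regimes are
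$$
\hat x^A_{k+1}=\alpha\sin(\nu y_k/2)\,e_1+Ky_{k+1},\qquad \hat x^B_{k+1}=Ky_{k+1}.
$$

Suppose that $\Sigma_0=\Sigma_A$ and $\Sigma^*_0=\Sigma_B$. All propagated sigma points of the I-UKF then lie on the line spanned by $K$, and so do its estimate and the range of its covariance. The vector $z=(1,-21\varepsilon)^T$ is orthogonal to $K$. The I-UKF thus estimates $z^T\hat x_k$ as zero and reports zero variance. Since $y_k/2$ is standard normal, the true mean-squared error is $4400\varepsilon^2(1-\exp(-80\pi^2))$ for all $k\ge2$.

The conservativeness theorem of [3] assumes an exact linearized transition, so this example lies outside its hypotheses. With the symmetric root and small $\varepsilon$, Theorem 1 shows that the ideal replica converges for the same system.

### B. Logistic map in the covariance

Let $\phi$ be any smooth self-map of $[1/5,2/5]$, such as a rescaled chaotic logistic map. Choose a smooth odd function $\psi$, supported in $[-1/2,1/2]$, that equals $\sqrt{1/(4\phi^2)-1}$ on that interval. With $\gamma=\sqrt{2+\kappa}$, take
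$$
f(x)=\begin{bmatrix}\varepsilon\gamma\,\psi([x]_2/\gamma)\\0\end{bmatrix},\qquad
Q=\begin{bmatrix}\varepsilon^2&\varepsilon/2\\\varepsilon/2&1\end{bmatrix},\qquad h(x)=\|x\|,\qquad \hat x_0=0.
$$
By symmetry, the mean and the gain remain zero. Suppose that $[\Sigma_k]_{2,2}=1$ and that $\Sigma_k$ has correlation coefficient $\rho_k\in[1/5,2/5]$. The second row of its root is $(\rho_k,\sqrt{1-\rho_k^2})$, and $\psi$ vanishes at the second entry. Therefore $[\Sigma_{k+1}]_{2,2}=1$ and
$$
\rho_{k+1}=\frac{1}{2\sqrt{1+\psi(\rho_k)^2}}=\phi(\rho_k).
$$

## VI. Summary

The covariance replica in the I-UKF need not converge, even for strongly contracting dynamics and exact knowledge of the attacker's estimates. We found the exact contraction threshold for the three standard square roots. In dimension at least three, the symmetric root is the best continuous choice. In dimension at least four, its threshold also decides whether a defender with access to a weak sensor's measurements can always recover the attacker's estimate.

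These thresholds are worst-case statements over $f$ and $Q$, for symmetric rules with positive weights. For a fixed weak isotropic sensor, we prove disagreement for exponentially long times. Permanent disagreement is proved for the partial observations of Theorem 4 and Section V. The best continuous root in dimension two remains undetermined.

## Appendix A: Proofs of Theorems 1 and 2

Rescaling the measurements, we assume $R=I$, except when treating the isotropic sensor.

### A. Preliminaries to the Proofs

We use three standard facts.

**F1.** The matrix square root is operator monotone and operator concave [15, Ch. V].

**F2.** A $1$-Lipschitz scalar function $\psi$ is $1$-Lipschitz on symmetric matrices in the Frobenius norm. Indeed, if $X$ and $X'$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$, then
$$
\|\psi(X)-\psi(X')\|_F^2=\sum_{i,j}\big(\psi(\lambda_i)-\psi(\lambda_j')\big)^2(u_i^Tu_j')^2 .
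$$
Applying this to $\left[\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right]$ shows that $B\mapsto B^T(I+BB^T)^{-1}$ and $B\mapsto(I+BB^T/r)^{-1/2}B$ are also $1$-Lipschitz in that norm.

**F3.** A centered Gaussian vector with $\mathbb E\|Z\|^2\le\sigma^2$ satisfies, for $t\ge0$ [16, Ch. 5],
$$
\mathbb E\exp(t\|Z\|)\le\exp(t\sigma+t^2\sigma^2/2),\qquad \mathbb P(\|Z\|>\sigma+t)\le\exp(-t^2/(2\sigma^2)).
$$

For $U\succ0$, let $\mathcal L_U(X)=UX+XU$, acting on symmetric matrices with the Frobenius norm. The first bound below is the differential form of the inequality in [11].

**Lemma 1.** *(a) Let $AA^T\preceq\gamma^2U^2$ and $X=\mathcal L_U^{-1}(YA^T+AY^T)$. Then $\|X\|_F\le\sqrt2\,\gamma\|Y\|_F$. If $\gamma=1$, the factor $\sqrt2$ can be replaced by $1$ when $n=1$, and by $(1+\|A\|_F^2/\operatorname{Tr}U^2)^{1/2}$ when $n=2$.*

*(b) If $T\succ0$ and $T^2\preceq\gamma^2U^2$, then $\mathcal L_U^{-1}\mathcal L_T$ has norm at most $\gamma$.*

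*Proof:* (a) Work in a basis where $U=\operatorname{diag}(u_i)$. Put $Z=YA^TU^{-1}$, so that $\|Z\|_F\le\gamma\|Y\|_F$. Then
$$
X_{ij}=\frac{u_jZ_{ij}+u_iZ_{ji}}{u_i+u_j}.
$$
Thus $X_{ii}=Z_{ii}$, and $X_{ij}^2\le Z_{ij}^2+Z_{ji}^2$ for $i\ne j$. This proves the general bound and the case $n=1$. For $n=2$, it gives $\|X\|_F^2\le\|Z\|_F^2+X_{12}^2$. The Cauchy–Schwarz inequality gives $|X_{12}|\le\|Y\|_F\|A\|_F/(u_1+u_2)$, and $(u_1+u_2)^2\ge\operatorname{Tr}U^2$.

(b) By F1, $T\preceq\gamma U$. Hence, for symmetric $X$,
$$
\|\mathcal L_TX\|_F^2=2\operatorname{Tr}(XT^2X)+2\operatorname{Tr}(TXTX)\le\gamma^2\|\mathcal L_UX\|_F^2 .
$$
So $\mathcal L_T\mathcal L_U^{-1}$ has norm at most $\gamma$, and so does its adjoint $\mathcal L_U^{-1}\mathcal L_T$. ∎

Consider two copies of the filter, with covariances of trace at most $b$ and a common measurement. Let $\Delta$ denote the difference between their quantities. Put
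$$
\rho^2=\|\Delta m\|^2+\|\Delta(\Sigma^{1/2})\|_F^2 .
$$
This equals the weighted mean squared distance between corresponding sigma points. Define $\rho^-$ and $\rho^+$ in the same way after (2) and (3).

**Lemma 2.** *We have $\rho^-\le c_nL\rho$.*

*Proof:* Splitting a second moment into its mean and variance gives
$$
\|\Delta m^-\|^2+\|\Delta A\|_F^2\le L^2\rho^2 .
$$
Interpolate $A$ linearly between the two copies, and put $T=(AA^T+Q)^{1/2}$. By (4) and convexity, $\operatorname{Tr}T^2\le b$ along the segment. Hence $\|A\|_F^2/\operatorname{Tr}T^2\le1-\operatorname{Tr}Q/b$. Since $\mathcal L_T(\dot T)=\dot AA^T+A\dot A^T$, Lemma 1(a) gives $\|\dot T\|_F\le c_n\|\Delta A\|_F$. Integrate and use $c_n\ge1$. ∎

**Lemma 3.** *Let $U=(\Sigma^+)^{1/2}$, and let $\nu=y-\bar h(m^-,P)$ be the innovation of the first copy. Then*
$$
\|\Delta U\|_F\le(1+s)^4\rho^-,\qquad \rho^+\le\big((1+s)^4+2\sqrt s\,\|\nu\|\big)\rho^- .
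$$

*Proof:* Put $T=P^{1/2}$. For each copy, $\|T\|_F^2\le b$ and $\|H\|_F^2\le s$. Also, $\|\Delta H\|_F$ and $\|\Delta\bar h\|$ are at most $\ell\rho^-$. By the matrix inversion lemma,
$$
U^2=TWT,\qquad W=\Xi(I+H^TH)^{-1}\Xi^T,\qquad (1+s)^{-1}I\preceq W\preceq I .
$$
The resolvent identity gives $\|\Delta W\|_F\le\|\Delta(H^TH)\|_F\le2\sqrt s\,\ell\rho^-$.

Interpolate $T$ and $W$ linearly, and define $U$ by $U^2=TWT$. Along the segment, $T^2\preceq(1+s)U^2$ and
$$
\mathcal L_U(\dot U)=\mathcal L_T(\dot T)+YT+TY^T,\qquad Y=\dot T(W-I)+\tfrac12T\dot W .
$$
Here $\|Y\|_F\le s\rho^-+\sqrt{bs}\,\ell\rho^-=2s\rho^-$. Both parts of Lemma 1, followed by integration, give
$$
\|\Delta U\|_F\le\sqrt{1+s}\,\big(\|\Delta T\|_F+2\sqrt2\,s\rho^-\big). \tag{9}
$$

The gain $K=T\Xi H^T(I+HH^T)^{-1}$ satisfies $\ell\|K\|\le s$. By F2,
$$
\|\Delta K\|_F\le\sqrt s\,\|\Delta T\|_F+\sqrt b\,\|\Delta H\|_F\le2\sqrt s\,\rho^- .
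$$
Consequently,
$$
\|\Delta m^+\|\le\|\Delta m^-\|+s\rho^-+2\sqrt s\,\|\nu\|\rho^-. \tag{10}
$$
Combine (9) and (10) by the triangle inequality in $\mathbb R^2$. The vector $(1,2\sqrt2)$ has length $3$, and $\sqrt{1+s}\,(1+3s)\le(1+s)^4$. Both claims follow. ∎

### B. Proof of Theorem 1

Lemmas 2 and 3 give, for each $i$,
$$
\|\Sigma_{k+1}^{1/2}-\mathcal C(m_{i,k},\Sigma_k^*)^{1/2}\|_F^2\le\lambda^2\big(\delta_k^2+\|m_{i,k}-\hat x_k\|^2\big).
$$
For an isotropic sensor, $U=T(I+T^2/r)^{-1/2}$. Then F2 gives $\|\Delta U\|_F\le\|\Delta T\|_F$, so the factor $(1+s)^4$ is not needed.

By F1, the function
$$
B\mapsto\|\Sigma^{1/2}-B^{1/2}\|_F^2=\operatorname{Tr}\Sigma+\operatorname{Tr}B-2\operatorname{Tr}(\Sigma^{1/2}B^{1/2})
$$
is convex. Averaging over $i$ proves (6). ∎

### C. Proof of Theorem 2

Take $s$ small enough that $\lambda=c_nL(1+s)^4<1$. Let $\rho_k$ be the distance between the copies at time $k$, and let $\nu_k$ be the attacker's innovation. Lemmas 2 and 3 give
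$$
\rho_{k+1}\le\lambda\exp(2\sqrt s\,\|\nu_{k+1}\|)\,\rho_k .
$$
Define
$$
\zeta_k=2\sqrt s+\ell\|w_k\|+\|v_{k+1}\|,\qquad \eta_k=L\ell\|x_k-\hat x_k\|+\zeta_k .
$$
The prediction error at time $k+1$ is at most $L(\|x_k-\hat x_k\|+\sqrt b)+\|w_k\|$. It follows that $\|\nu_{k+1}\|\le\eta_k$. Since $\ell\|K\|\le s$, we also have $\ell\|x_{k+1}-\hat x_{k+1}\|\le(1+s)\eta_k$. Thus $\eta_{k+1}\le\lambda\eta_k+\zeta_{k+1}$, and
$$
\sum_{j<k}\eta_j\le\frac{\ell\|x_0-\hat x_0\|+\sum_{j<k}\zeta_j}{1-\lambda}.
$$
The $\zeta_j$ are independent and identically distributed. With $t=4\sqrt s/(1-\lambda)$, we obtain
$$
\mathbb E\rho_k^2\le\rho_0^2\exp(t\ell\|x_0-\hat x_0\|)\,\big(\lambda^2\,\mathbb E\exp(t\zeta_0)\big)^k .
$$
By F3, the base of the last power is at most
$$
\lambda^2\exp\big(t(3\sqrt s+\sqrt{n_y})+t^2(s+n_y)/2\big).
$$
This tends to $(c_nL)^2<1$ as $s\to0$. Finally, $\rho_0^2\le\|\hat x_0-\hat x_0'\|^2+4b$. ∎

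## Appendix B: Proof of Theorem 3

### A. Preliminaries to the Proof

Kirszbraun's theorem [17] extends a Lipschitz map from any subset of $\mathbb R^n$ into $\mathbb R^n$ to the whole space, with the same constant. If the original map is bounded, projecting onto a large ball makes the extension bounded too.

Call $\tau\in\mathbb R^N$ *balanced* if it takes opposite values at opposite nodes and $\sum_j\omega_j\tau_j^2=1$. The points $\tau_ju$ then have weighted mean zero and covariance $uu^T$. Also,
$$
|\tau_j|+|\tau_l|\le\Omega:=2\big(\min\nolimits_i\omega_i\big)^{-1/2}.
$$
Every matrix $B\neq0$ yields a balanced vector by a suitable choice of signs in
$$
\tau_j=\pm\|B\xi_j\|/\|B\|_F. \tag{11}
$$

Consider a matrix $Q_0\succ0$, a vector $u$, a unit vector $d$, a balanced $\tau$ and an orthogonal projection $\Pi$. Put
$$
u_\theta=u+\theta d,\qquad B(\theta)=\Pi\, S(Q_0+u_\theta u_\theta^T).
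$$
We call these data a *seed* if $S$ is $C^1$ near $Q_0+uu^T$ and
$$
|\tau_j|<L\|\dot B(0)\xi_j\|\quad(\tau_j\ne0),\qquad
|\tau_j-\tau_l|\,\|u\|<L\|B(0)(\xi_j-\xi_l)\|\quad(j\ne l). \tag{12}
$$
Applying (11) to $\dot B(0)$ shows that a suitable $\tau$ exists whenever
$$
L\|\dot B(0)\|_F>1,\qquad L\|B(0)(\xi_j-\xi_l)\|>\Omega\|u\|\quad(j\ne l). \tag{13}
$$
A seed has a *free direction* $e$ if $\Pi=I-ee^T$, where $e$ is a unit eigenvector of $Q_0$ orthogonal to $u$ and $d$. Free directions are needed only in Appendix D.

**Lemma 4.** *Let $\sigma_j(\theta)$ and $t_j(\theta)$, $1\le j\le N$, be $C^1$ curves in $\mathbb R^n$ near $\theta=0$, and let $\mu\ge1$. Suppose that each $t_j$ either is constant or satisfies $\mu\|\dot t_j(0)\|<L\|\dot\sigma_j(0)\|$. Suppose also that $\|t_j(0)-t_l(0)\|<L\|\sigma_j(0)-\sigma_l(0)\|$ for $j\ne l$.*

*Then, for all small $\delta>0$ and every $\mu$-Lipschitz self-map $\phi$ of $[-\delta,\delta]$, there is a bounded map $F$ with Lipschitz constant less than $L$ such that*
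$$
F(\sigma_j(\theta))=t_j(\phi(\theta))\qquad(1\le j\le N,\ |\theta|\le\delta).
$$

*Proof:* The strict inequalities remain true with some $L'<L$ in place of $L$. For small $\delta$, continuity of the derivatives gives
$$
\mu\max_{|\vartheta|\le\delta}\|\dot t_j(\vartheta)\|\;|\theta-\theta'|\le L'\|\sigma_j(\theta)-\sigma_j(\theta')\|.
$$
For $j\ne l$, continuity gives $\|t_j(\vartheta)-t_l(\vartheta')\|\le L'\|\sigma_j(\theta)-\sigma_l(\theta')\|$ whenever all four parameters lie in $[-\delta,\delta]$. The prescribed values are therefore consistent and $L'$-Lipschitz. Apply Kirszbraun's theorem. ∎

### B. Arbitrary continuous roots

**Lemma 5.** *Assume C1. There exist $Q_0\succ0$, a three-dimensional subspace $V$, and a smooth unit-speed arc $u(t)$, $t_0\le t\le t_1$, in the unit ball of $V$, with the following properties. Every nonzero vector orthogonal to $V$ is an eigenvector of $Q_0$. If $\Pi_V$ is the projection onto $V$, then $B(t)=\Pi_VS(Q_0+u(t)u(t)^T)$ satisfies*
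$$
L\|B(t_1)-B(t_0)\|_F>t_1-t_0, \tag{14}
$$
$$
L\|B(t)\xi_j-B(t')\xi_l\|>\Omega\qquad(j\ne l,\ \ t,t'\in[t_0,t_1]). \tag{15}
$$
*Under C5, there is also a seed with a free direction.*

*Proof:* Since $\sqrt2L>1$, we can choose an integer $\nu\ge2$ and an $\varepsilon>0$ such that $\alpha=\pi/\nu$ satisfies
$$
L(\sqrt2\sin\alpha-2\varepsilon)>\alpha. \tag{16}
$$
Choose a unit vector $p$ that is orthogonal to no difference of distinct nodes. Then choose $\gamma>0$ and $M$ with
$$
|p^T(\xi_j-\xi_l)|\ge\gamma\big(1+2\max\nolimits_i\|\xi_i\|\big)\quad(j\ne l),\qquad LM\gamma>\max\{\Omega,1+\pi\}.
$$

**Separating the sigma points.** For a unit vector $z$, let $Q_z=M^2zz^T+\varepsilon^2(I-zz^T)$. The map $z\mapsto S(Q_z)^Tz/M$ is a continuous odd map of the unit sphere to itself. We claim that it takes the value $p$. Otherwise it would omit both $p$ and $-p$, so its projection onto $p^\perp$ would never vanish. This contradicts the Borsuk–Ulam theorem [18], by which every continuous odd map from the unit sphere of $\mathbb R^n$ to $\mathbb R^{n-1}$ has a zero.

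Fix $z$ with image $p$, and put $Q_0=Q_z$. Choose a plane $E\perp z$, and let $V=E\oplus\mathbb Rz$. Let $u(t)\in E$, $0\le t\le1+\pi$, move at unit speed from the origin to the unit circle, and then halfway around that circle. Write
$$
S_t=S(Q_0+u(t)u(t)^T),\qquad p(t)=S_t^Tz/M .
$$
Then $p(0)=p$. Let $t_*\le1+\pi$ be the largest time such that $\|p(t)-p\|\le\gamma$ on $[0,t_*]$. For $t,t'\le t_*$ and $j\ne l$,
$$
\|B(t)\xi_j-B(t')\xi_l\|\ge M\,|p(t)^T\xi_j-p(t')^T\xi_l|\ge M\gamma .
$$
Thus (15) holds on $[0,t_*]$. It remains to find a smooth piece of this interval that satisfies (14).

**Case $t_*<1+\pi$.** Here $\|p(t_*)-p\|=\gamma$, so $L\|B(t_*)-B(0)\|_F\ge LM\gamma>t_*$. By the triangle inequality, one of the at most two smooth pieces of $[0,t_*]$ satisfies (14).

**Case $t_*=1+\pi$.** On the half circle, put $\zeta(t)=S_t^Tu(t)$, so that $\|\zeta(t)\|^2=1+\varepsilon^2$. At the two ends, the vectors $u$ are opposite and the covariances are equal. Hence $\zeta(1+\pi)=-\zeta(1)$.

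Divide the half circle into $\nu$ arcs of length $\alpha$. On one of them, say $[t_0,t_1]$, the angle $\alpha'$ between $\zeta(t_0)$ and $\zeta(t_1)$ is at least $\alpha$. Therefore
$$
\|u(t_1)\zeta(t_1)^T-u(t_0)\zeta(t_0)^T\|_F^2=2(1+\varepsilon^2)(1-\cos\alpha\cos\alpha')\ge2\sin^2\alpha .
$$
The variance in the direction of $E$ orthogonal to $u(t)$ is $\varepsilon^2$, so $\|\Pi_ES_t-u(t)\zeta(t)^T\|_F=\varepsilon$. It follows that $\|B(t_1)-B(t_0)\|_F\ge\sqrt2\sin\alpha-2\varepsilon$. Now (16) gives (14).

**Obtaining a seed.** Under C5, (14) implies $L\|\dot B(t)\|_F>1$ for some $t\in[t_0,t_1]$. Take $u=u(t)$, $d=\dot u(t)$ and a unit vector $e\perp V$. Replacing the arc by its tangent line changes neither the value nor the derivative of $B$ at that point. Replacing $\Pi_V$ by $I-ee^T$ decreases no norm. Hence (13) holds. ∎

### C. The three standard roots

**Lemma 6.** *Each of C2, C3 and C4 admits a seed. Under C6, the seed can be chosen with a free direction.*

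*Proof:* **Symmetric root in the plane.** Since $L^2(1+L^2)>1$, there exist $\alpha,\beta>0$ with
$$
\alpha<L,\qquad\alpha^2+\beta^2<1,\qquad L^2(2\alpha^2+\beta^2)>1 .
$$
Indeed, take $\alpha$ slightly below $L$ and $\beta=\sqrt{1-L^2}$. For an orthonormal basis $(p,d)$, put
$$
T=pp^T+\varepsilon dd^T,\quad u=\alpha p+\varepsilon\beta d,\quad Q_0=T^2-uu^T,\quad\tau_j=p^T\xi_j,\quad\Pi=I .
$$
Then $\tau$ is balanced, and $Q_0\succ0$ because $\|T^{-1}u\|^2=\alpha^2+\beta^2<1$. We have $B(0)=T$. Solving $\mathcal L_T(\dot B(0))=du^T+ud^T$ gives
$$
\dot B(0)=\frac{\alpha}{1+\varepsilon}(pd^T+dp^T)+\beta dd^T .
$$
Let $D=\|\dot B(0)\|_F$, which does not depend on the basis. Fix $\varepsilon>0$ so small that $LD>1$ and $\|u\|<L$.

The quantity $\|\dot B(0)e_1\|^2-D^2(p^Te_1)^2$ is nonpositive when $p=e_1$ and nonnegative when $p=e_2$. Rotate the basis to a position where it vanishes. The corresponding quantity for $e_2$ then vanishes too, because the two sum to zero. All UKF nodes lie on the coordinate axes, so $\|\dot B(0)\xi_j\|=D|\tau_j|$. This gives the first part of (12). The second part holds because $\|T(\xi_j-\xi_l)\|$ is positive and at least $|\tau_j-\tau_l|$.

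**Cholesky root.** Write each difference of distinct nodes as $\Delta=(\Delta_1,\Delta')\in\mathbb R\times\mathbb R^{n-1}$. If $n\ge3$, choose a unit vector $e'\in\mathbb R^{n-1}$ parallel to no nonzero $\Delta'$, and put $e=(0,e')$ and $\Pi=I-ee^T$. If $n=2$, put $\Pi=I$.

Choose $z\in\mathbb R^{n-1}$, orthogonal to $e'$ when $n\ge3$, so long that $|\Delta_1|\|z\|>\|\Delta'\|$ whenever $\Delta_1\ne0$. For $0<\eta<1$, let
$$
T=\begin{bmatrix}\varepsilon&0\\z&I\end{bmatrix},\qquad u=\eta\,(0,z/\|z\|),\qquad d=e_1,\qquad Q_0=TT^T-uu^T .
$$
Since $T^{-1}u=u$, we have $Q_0\succ0$. When $n\ge3$, we also have $Q_0e=e$ and $e\perp u,d$.

The last $n-1$ coordinates of $B(0)\Delta=\Pi T\Delta$ form a nonzero vector that does not depend on $\varepsilon$. Hence the second part of (13) holds for some small $\eta$ and all $\varepsilon$. The first column of the Cholesky root of $Q_0+u_\theta u_\theta^T$ is
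$$
(TT^Te_1+\theta u+\theta^2e_1)/\sqrt{\varepsilon^2+\theta^2}.
$$
Its derivative at zero is $u/\varepsilon$, which $\Pi$ leaves unchanged. Taking $\varepsilon<L\eta$ gives the first part of (13).

**Eigenvector root.** Let $\Lambda$ be diagonal with distinct entries in $[1,2]$, the first two of which differ by $\varepsilon$. Near $\Lambda$, the root is determined up to the order and signs of its columns. Under C4 these do not affect the filter, so we may use the smooth branch through $\Lambda^{1/2}$.

Take $u=\eta e_1$, $d=e_2$, $Q_0=\Lambda-uu^T$ and $\Pi=I$. Since $\|B(0)\Delta\|\ge\|\Delta\|$, a small $\eta\in(0,1)$ gives the second part of (13) for all $\varepsilon$. The first eigenvector has derivative $\pm(\eta/\varepsilon)e_2$ at $\theta=0$. Hence $\|\dot B(0)\|_F\ge\eta/\varepsilon$, and $\varepsilon<L\eta$ completes (13). ∎

### D. Proof of the Theorem

We first find distinct matrices $P_i=Q_0+u^{(i)}(u^{(i)})^T$, $i=0,1$, and a balanced $\tau$ such that the assignment
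$$
S(P_i)\xi_j\longmapsto\tau_ju^{(i)} \tag{17}
$$
is well defined and has Lipschitz constant less than $L$.

Under C1, take $u^{(i)}=u(t_i)$ from Lemma 5, and apply (11) to $B(t_1)-B(t_0)$. Inequality (14) handles pairs of points with the same index $j$, and it shows that $P_0\ne P_1$. Inequality (15) handles all other pairs.

Under C2–C4, take the seed of Lemma 6. Apply Lemma 4 with $\sigma_j(\theta)=B(\theta)\xi_j$, $t_j(\theta)=\tau_ju_\theta$, $\mu=1$ and $\phi(\theta)=\theta$. Then $F\circ\Pi$ realizes (17) with $u^{(0)}=u$ and $u^{(1)}=u_\delta$. For small $\delta$, we have $P_0\ne P_1$ because $\dot B(0)\ne0$.

Extend (17) to be constant on a ball of radius $2\rho$ around each of its finitely many points. For small $\rho$, the result is $L$-Lipschitz. Extend it to a bounded $L$-Lipschitz map on $\mathbb R^n$, and convolve with a smooth probability density supported in the ball of radius $\rho$. This defines $f$, which takes the values (17) on the balls of radius $\rho$. Set $Q=Q_0$.

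By continuity of the root at $P_0$ and $P_1$, there is an $\eta\in(0,\|P_0-P_1\|_F/4]$ such that
$$
\|m\|\le\eta,\quad\|\Sigma-P_i\|_F\le\eta\quad\Longrightarrow\quad(m^-,P)=(0,P_i). \tag{18}
$$
Normalize $R=I$, and let $\bar b=\max_i\operatorname{Tr}P_i$. The measurement update from $(0,P_i)$ satisfies
$$
\|K\|_F\le\ell\bar b,\qquad \|K\Sigma^yK^T\|_F\le\ell^2\bar b^2 .
$$
Suppose that $\ell^2\bar b^2\le\eta$. As long as the attacker's estimates have norm at most $\eta$, its covariance then stays within $\eta$ of $P_0$, and the replica stays within $\eta$ of $P_1$.

During this period the attacker's gain is a fixed matrix $K$, and
$$
\|\hat x_{k+1}\|\le\ell^2\bar b\,\big(\sup\|f\|+\|w_k\|+\bar b^{1/2}\big)+\|Kv_{k+1}\| .
$$
By F3, the right side exceeds $\eta$ with probability at most $\exp(-c/\ell^2)$, for some $c>0$ and all small $\ell$. A union bound proves (7). ∎

## Appendix C: Proof of Corollary 1

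**Lower bounds.** For the symmetric root, let $L$ be below the stated threshold. In dimension two this means $L^2(1+L^2)<1$. We can therefore choose $b>b_0$ with $c_nL<1$. By (4), both traces are at most $b$ after a number of steps that does not depend on $r$. Theorem 1 and the bound $\|\Sigma_k-\Sigma_k^*\|_F\le2\sqrt b\,\delta_k$ then give uniform convergence. In dimension one, all three roots give the same filter.

**Upper bounds.** Apply Theorem 3 with $\ell=r^{-1/2}$, and let $r\to\infty$. This gives $\sup_r\mathbb E\|\Sigma_k-\Sigma_k^*\|_F\ge\|P_0-P_1\|_F/2$ for every $k$.

**Exact integration.** The Bures distance $d_B(\Sigma,\Sigma')$ is the minimum of $\|B-B'\|_F$ over square matrices with $BB^T=\Sigma$ and $B'B'^T=\Sigma'$ [12]. Gelbrich's inequality [19] gives
$$
d_B(\operatorname{Cov}X,\operatorname{Cov}X')^2\le\mathbb E\|X-X'\|^2
$$
for square-integrable random vectors. Apply it to $f(m+B\xi)+w$ and $f(m+B'\xi)+w$, where $B,B'$ attain the minimum, $\xi$ is standard normal, and $w\sim\mathcal N(0,Q)$ is independent of $\xi$. The time update thus contracts $d_B$ by the factor $L$.

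The isotropic measurement update sends a factor $B$ to $(I+BB^T/r)^{-1/2}B$. By F2, it does not increase $d_B$. Hence $d_B(\Sigma_k,\Sigma_k^*)\le L^kd_B(\Sigma_0,\Sigma_0^*)$. The traces obey (4), so convergence in the Frobenius norm follows, uniformly in $r$. ∎

## Appendix D: Proof of Theorem 4

### A. Construction of the system

Take a seed with a free direction $e$ from Lemma 5 or Lemma 6, and write $Q_0e=q_0e$. For $r>q_0$, set
$$
h(x)=e^Tx,\qquad R=r,\qquad q=\frac{q_0r}{r-q_0},\qquad Q=Q_0+(q-q_0)ee^T .
$$
As $r$ varies, $\operatorname{Tr}Q/r$ takes every positive value.

For $\beta>0$, define
$$
t_j(\theta)=\tau_ju_\theta+\beta\theta\tau_j^2\,e .
$$
Since $\tau$ is balanced, these points have mean $\beta\theta e$ and covariance $u_\theta u_\theta^T+\beta^2\theta^2\chi\,ee^T$, where $\chi=\sum_j\omega_j\tau_j^4-1\ge0$. Suppose that they are the propagated sigma points. The Kalman update then has gain $\gamma(\theta)e$ and produces the covariance $\Sigma(\theta)$, where
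$$
\gamma(\theta)=\frac{q+\beta^2\theta^2\chi}{q+\beta^2\theta^2\chi+r},\qquad
\Sigma(\theta)=Q_0+u_\theta u_\theta^T+\big(r\gamma(\theta)-q_0\big)ee^T .
$$
The last term is $O(\theta^2)$. The curves $\sigma_j(\theta)=\Pi S(\Sigma(\theta))\xi_j$ therefore have the same values and derivatives at zero as the curves $B(\theta)\xi_j$ of the seed.

If $\tau_j=0$, then $t_j$ is constant. Otherwise $\|\dot t_j\|=|\tau_j|(1+\beta^2\tau_j^2)^{1/2}$. By (12), Lemma 4 applies with a small $\beta$ and with $\mu=2^{1/p}$, where $p$ is a large power of two. Apply it to the tent map
$$
\phi(\theta)=\delta-\mu|\theta|,
$$
and put $f(x)=F(\Pi x)$.

If $m\in\mathbb Re$, then $f$ sends the sigma points of $(m,\Sigma(\theta))$ to the points $t_j(\phi(\theta))$. By induction, the filter started at $(0,\Sigma(\theta_0))$ satisfies, for $k\ge1$,
$$
\theta_k=\phi(\theta_{k-1}),\qquad\Sigma_k=\Sigma(\theta_k),\qquad\hat x_k=G(\theta_k,y_k)\,e, \tag{19}
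$$
where $G(\theta,y)=(1-\gamma(\theta))\beta\theta+\gamma(\theta)y$. An ideal replica started at $\Sigma(\theta_0^*)$ follows the same map $\phi$.

We have $\dot\Sigma(0)\ne0$ and $\partial_\theta G(0,y)=\beta(1-\gamma(0))>0$. We may therefore take $\delta$ so small that $\Sigma(\cdot)$ is injective on $[-\delta,\delta]$ and, on that interval,
$$
\partial_\theta G\ge g_0>0\quad(|y|\le1),\qquad|\partial_\theta G|\le C_1(1+|y|)\quad(y\in\mathbb R). \tag{20}
$$

We next use the classical renormalization of tent maps. Let $T_\mu(z)=1-\mu|z|$. For $1<\mu\le\sqrt2$ and $|z|\le1$, direct calculation gives
$$
T_\mu\big(T_\mu((1-\mu)z)\big)=(1-\mu)\,T_{\mu^2}(z).
$$
Repeating this identity yields a constant $c$ with $0<|c|\le\delta$ and
$$
\phi^p(cz)=c\,T_2(z)\qquad(|z|\le1). \tag{21}
$$
Call the $2^i$ equal subintervals of $[-1,1]$ the *intervals of order $i$*. The iterate $T_2^i$ maps each of them affinely onto $[-1,1]$.

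Let $z_0$ be uniform on $[-1,1]$, and put $\theta_0=cz_0$, $\Sigma_0=\Sigma(\theta_0)$ and $z_i=T_2^i(z_0)$. For the last assertion of the theorem, let $z_0$ instead be uniform on one interval of a fixed large order. Each point $cz$ has preimages of every order under $\phi^p$ in $[-\delta,\delta]$. Since $\Sigma(\cdot)$ is bounded there, (4) gives $\operatorname{Tr}\Sigma_0\le b_0$.

### B. Proof of the Theorem

**Part (a).** Since $f$ is bounded, $x_k$ and $y_k$ have bounded second moments. By (19), $\|\hat x_k\|\le\beta\delta+|y_k|$.

**Part (b).** The map $T_2$ fixes $-1$ and $1/3$. By (21), the sequences $\phi^k(-c)$ and $\phi^k(c/3)$ have period $p$. They never coincide, because they differ at every multiple of $p$. The claim follows from the injectivity of $\Sigma(\cdot)$.

**Part (c).** We use Le Cam's two-point method [20, Ch. 2]. Fix a large $k$, and let $i=\lceil k/p\rceil$. Let $z_0'$ be the reflection of $z_0$ in the midpoint of its interval of order $i$. Primes will denote quantities generated from $z_0'$ with the same states and measurements. The reflection preserves the law of $z_0$. Moreover, $z_i$ is uniform on $[-1,1]$ and $z_i'=-z_i$.

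For $l\le i$, we have $|z_l-z_l'|\le2^{l-i+1}$. Each iterate $\phi^j$ with $0\le j\le p$ is $2$-Lipschitz. Hence
$$
\sum_{j=1}^k|\theta_j-\theta_j'|^2\le pc^2\sum_{l=0}^{i-1}4^{l-i+2}\le\tfrac{16}{3}pc^2,
\qquad
|\theta_k-\theta_k'|\ge\tfrac12|\theta_{pi}-\theta_{pi}'|=|c||z_i|. \tag{22}
$$

The states and measurements are independent of $z_0$. Given them, the two initial values produce Gaussian laws for $a_{1:k}$ with the same covariance. The squared Mahalanobis distance between these laws is
$$
\Delta^2=\sum_{j=1}^k\big\|\Sigma_\epsilon^{-1/2}\big(g(\hat x_j)-g(\hat x_j')\big)\big\|^2 .
$$
By (19), (20), (22) and the bounded second moments of $y_j$, we have $\mathbb E\Delta^2\le C_2$ for some $C_2>0$ independent of $k$.

Each $y_k$ is a uniformly bounded variable plus an independent $\mathcal N(0,q+r)$ variable. Thus $\mathbb P(|y_k|\le1)\ge\pi_0>0$ for all $k\ge1$. By independence and Markov's inequality, the event
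$$
\mathcal E=\{|y_k|\le1,\ |z_i|\ge1/2,\ \Delta^2\le4C_2/\pi_0\}
$$
has probability at least $\pi_0/4$. On $\mathcal E$, (20) and (22) give $\|\hat x_k-\hat x_k'\|\ge g_0|c|/2$.

Let $Z$ be any estimator based on $(x_{0:k},y_{1:k},a_{1:k})$. Pointwise,
$$
\|Z-\hat x_k\|^2+\|Z-\hat x_k'\|^2\ge\tfrac12\|\hat x_k-\hat x_k'\|^2 .
$$
The minimum of the two Gaussian densities has integral $2\Phi(-\Delta/2)$, where $\Phi$ is the standard normal distribution function. The two conditional risks of $Z$ therefore sum to at least $\|\hat x_k-\hat x_k'\|^2\,\Phi(-\Delta/2)$. Since the reflection preserves the law of $z_0$, taking expectations gives
$$
2\,\mathbb E\|Z-\hat x_k\|^2\ \ge\ \frac{\pi_0}{4}\cdot\frac{g_0^2c^2}{4}\cdot\Phi\big(-\sqrt{C_2/\pi_0}\,\big).
$$
The right side is positive and does not depend on $k$. This proves (8). ∎

## References

[1] V. Krishnamurthy and M. Rangaswamy, "How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems," *IEEE Trans. Signal Process.*, vol. 67, 2019.

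[2] S. J. Julier and J. K. Uhlmann, "Unscented filtering and nonlinear estimation," *Proc. IEEE*, vol. 92, 2004.

[3] H. Singh, K. V. Mishra and A. Chattopadhyay, "Inverse unscented Kalman filter," arXiv:2304.01698.

[4] H. Singh, K. V. Mishra and A. Chattopadhyay, "Inverse cubature and quadrature Kalman filters," arXiv:2303.10322.

[5] H. Singh, "Inverse stochastic filtering for inverse cognition in counter-adversarial systems," arXiv:2609.05915.

[6] K. Xiong, H. Y. Zhang and C. W. Chan, "Performance evaluation of UKF-based nonlinear filtering," *Automatica*, vol. 42, 2006.

[7] T. Karvonen, S. Bonnabel, E. Moulines and S. Särkkä, "On stability of a class of filters for non-linear stochastic systems," arXiv:1809.05667.

[8] P. Del Moral, A. Kurtzmann and J. Tugaut, "On the stability and the concentration of extended Kalman-Bucy filters," arXiv:1606.08251.

[9] M. Rhudy, Y. Gu, J. Gross and M. R. Napolitano, "Evaluation of matrix square root operations for UKF within a UAV GPS/INS sensor fusion application," *Int. J. Navig. Obs.*, 2011, doi:10.1155/2011/416828.

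[10] O. Straka, J. Duník, M. Šimandl and J. Havlík, "Aspects and comparison of matrix decompositions in unscented Kalman filter," in *Proc. Amer. Control Conf.*, 2013.

[11] H. Araki and S. Yamagami, "An inequality for Hilbert-Schmidt norm," *Commun. Math. Phys.*, vol. 81, 1981.

[12] R. Bhatia, T. Jain and Y. Lim, "On the Bures-Wasserstein distance between positive definite matrices," arXiv:1712.01504.

[13] J. Cahill, J. W. Iverson and D. G. Mixon, "Towards a bilipschitz invariant theory," *Appl. Comput. Harmon. Anal.*, vol. 72, 2024.

[14] B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura and B. Vose, "Estimating the Euclidean distortion of an orbit space," arXiv:2506.04425.

[15] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[17] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

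[18] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[19] M. Gelbrich, "On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces," *Math. Nachr.*, vol. 147, 1990.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
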